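\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[numbers,sectionbib]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\rgrad}{grad}
\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\mainmatter
\title{Global Convergence Rates for Randomly Initialized Block-Coordinate Minimization on Low-Noise Synchronization SDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Block-coordinate minimization (BCM) is a simple method for the Burer--Monteiro form of semidefinite programs (SDPs) with block-diagonal constraints. Its known global rates bound the norm of the gradient and leave open how long it takes to solve the SDP. We answer this question for low-noise synchronization on a connected graph with $n$ vertices, maximum degree $\Delta$ and spectral gap $\gamma$. With high probability, BCM with uniform sampling and a random start converges linearly to the SDP optimum after $\tilde O(n/\gamma)$ iterations. It needs no spectral initialization, damping, perturbation or second-order step. For $\mathrm O(d)$ with fixed $d$, we require rank at least $(\Delta/\gamma)^2$ and independent isotropic Gaussian-type noise of level at most $(\gamma/\Delta)^2$, up to logarithmic factors. For planar rotations and unit quaternions, started with the matching complex or quaternionic structure, rank $\min\{\sqrt n,\Delta/\gamma\}$ suffices and the noise may be adversarial of size $\gamma/\Delta$ per edge, again up to logarithmic factors. On bounded-degree expanders the running time is nearly linear. The proof shows that a run which fails to synchronize amplifies a positive linear system, and it bounds this amplification by integrating by parts in the initial point.
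\end{abstract}

\subsection*{Notations and Preliminaries}
We write $\norm{\cdot}$ for the operator norm, $\norm{\cdot}_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $|\cdot|$ for the Euclidean norm. The $d\times d$ blocks of a matrix $X$ are $X_{[i,j]}$. The manifold $\St(d,r)=\{Y\in\R^{r\times d}:Y^\top Y=I_d\}$ carries the embedded metric. Its tangent projection at $Y$ is $\Pi_Y(X)=X-Y\sym(Y^\top X)$, where $\sym$ is the symmetric part. We write $\polar(B)$ for a point of $\St(d,r)$ nearest to $B$. It satisfies $B=\polar(B)(B^\top B)^{1/2}$, and it is unique and smooth in $B$ when $B$ has rank $d$. The letters $C,c$ denote positive constants that depend only on $d$ and may change from line to line.

\section{Problem Formulation}
Consider a connected graph on $[n]$, $n\ge2$, with edge weights $w_{ij}=w_{ji}>0$. Each vertex carries an unknown $Z_i\in\mathrm O(d)$, and each edge carries a measurement $M_{ij}=M_{ji}^\top$ of $Z_i^\top Z_j$. Put $Q_{[i,j]}=-w_{ij}M_{ij}$ on edges and set all other blocks to zero. Weighted least-squares estimation of the $Z_i$ has the following relaxation and Burer--Monteiro factorization \cite{BM,Boumal}.

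\begin{problem}[SDP]\label{prob:sdp}
Minimize $\tr(QX)$ subject to $X\succeq0$ and $X_{[i,i]}=I_d$ for all $i\in[n]$. The optimal value is denoted by $F^\star$.
\end{problem}

\begin{problem}[rank-restricted SDP]\label{prob:bm}
Minimize $F(Y)=\tr(QY^\top Y)$ over $Y=[Y_1\ \cdots\ Y_n]$ with $Y_i\in\St(d,r)$.
\end{problem}

Tian, Khosoussi and How \cite{TKH}, extending the case $d=1$ of Erdogdu et al.\ \cite{Erdogdu}, showed that BCM finds approximate first-order critical points of Problem~\ref{prob:bm} at a sublinear rate. Guarantees for Problem~\ref{prob:sdp} have required changes to the method. Negative-curvature steps are added in \cite{Erdogdu,DC2}. Wang, Chang and Kolter \cite{Wang} damp the update and prove almost sure convergence for $d=1$, generic costs and $r>\sqrt{2n}$, without a global rate.

For synchronization, McRae and Boumal \cite{MB} proved that Problem~\ref{prob:bm} has no spurious second-order critical points on any connected graph if $r\ge d+3$ and the noise is small; see also \cite{Ling26,McRae}. Without noise, gradient flow synchronizes from almost every start \cite{Markdahl,MB}. Such results do not bound the running time, since a randomly started descent method can spend exponential time near strict saddles \cite{Du}. Rates are known from a spectral initialization \cite{ZB,Ling20}. From a random start they are known for oscillators on spheres with $r\ge n$, where all initial points lie in one hemisphere \cite{GLPR}. The recent paper \cite{GPM} treats the randomly initialized generalized power method for $\mathrm O(3)$ when all pairs are observed with Gaussian noise. To our knowledge, no global rate was known for an unperturbed, randomly started method at low rank on general graphs, even without noise.

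This paper proves such a rate for BCM in two settings. In both, the initial blocks $Y_i^0$ are independent of each other and of the data.

\medskip\noindent\textbf{Setting A (any $d$, random noise of level $\sigma$).}
For each edge $i<j$,
\[
M_{ij}=Z_i^\top\big(I+\nu_{ij}(\xi_{ij})\big)Z_j ,
\]
where the $\xi_{ij}$ are independent standard Gaussian $d\times d$ matrices. Each $\nu_{ij}$ is $\sigma$-Lipschitz in Frobenius norm, with $\nu_{ij}(0)=0$ and $\nu_{ij}(U^\top\xi U)=U^\top\nu_{ij}(\xi)U$ for $U\in\mathrm O(d)$. Examples are additive noise $\nu(\xi)=\sigma\xi$ and rotational noise $\nu(\xi)=\exp(\sigma(\xi-\xi^\top)/2)-I$. The $Y_i^0$ are uniform on $\St(d,r)$.

\medskip\noindent\textbf{Setting B ($d\in\{1,2,4\}$, arbitrary noise).}
Let $\mathbb F\subset\R^{d\times d}$ be the usual real representation of the real numbers, the complex numbers or the quaternions. All $Z_i$ and $M_{ij}$ lie in $\mathbb F$; for $d=2$ this is synchronization over $\mathrm{SO}(2)$. The rank $r$ is a multiple of $d$, and the $Y_i^0$ are uniform on the unit sphere of $\mathbb F^{r/d}$, which is a subset of $\St(d,r)$.

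\medskip
Let $\Delta$ be the largest number of neighbors of a vertex, and let $D_i=\sum_jw_{ij}$ and $D_{\min}=\min_iD_i$. Let $L$ be the graph Laplacian. Its quadratic form is $\En(f)=\sum_{i<j}w_{ij}\norm{f_i-f_j}_F^2$, which we also apply to vector- and matrix-valued $f$. The spectral gap $\gamma\in(0,2]$ is the largest number such that $\En(f)\ge\gamma\sum_iD_i\norm{f_i}_F^2$ whenever $\sum_iD_if_i=0$. It follows that for every $f$,
\begin{equation}\label{eq:osc}
\norm{f_i-f_j}_F^2\le 2\En(f)/(\gamma D_{\min}).
\end{equation}
For a failure probability $\delta\in(0,1)$, define
\begin{equation}\label{eq:ell}
\ell=\log\frac{8\sum_iD_i}{\gamma D_{\min}\delta},\qquad \kappa=\frac{\Delta\ell^3}{\gamma}.
\end{equation}
Note that $e^\ell\ge 8n/(\gamma\delta)\ge 4n/\delta$. For unweighted graphs and $\delta=1/n$, we have $\ell=O(\log n)$.

\begin{remark}\label{rem:norm}
The substitution $Y_i\mapsto Y_iZ_i^\top$ preserves the law of $Y^0$ and commutes with BCM, so we may take $Z_i=I$. Rescaling $Q$ does not change the iterates. If $\norm{M_{ij}-I}\le\theta/2$ on all edges, we may therefore replace $M_{ij}$ by $O_{ij}=M_{ij}/(1+\theta/2)$ and assume
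\begin{equation}\label{eq:N}
Q_{[i,j]}=-w_{ij}O_{ij},\qquad \norm{O_{ij}}\le1,\qquad\norm{O_{ij}-I}\le\theta .
\end{equation}
In Setting A we first project $\nu_{ij}(\xi_{ij})$ onto the Frobenius ball of radius $\theta/2$. This preserves the assumptions on $\nu_{ij}$, and we will see that with high probability it changes nothing. The value of $\theta$ is fixed in \eqref{eq:par}. All lemmas assume \eqref{eq:N}.
\end{remark}

\section{Algorithm}
Algorithm~\ref{alg} is the method of \cite{TKH} with uniform sampling. For fixed $d$, one iteration costs $O(\Delta r)$ operations and one $r\times d$ singular value decomposition.

\begin{algorithm}[h]
\caption{Randomly initialized BCM for Problem~\ref{prob:bm}}\label{alg}
\begin{algorithmic}[1]
\State Draw $Y^0$ as in Setting A or B.
\For{$k=0,1,\dots$}
\State Draw $i\in[n]$ uniformly, independently of everything else.
\State $Y_i^{k+1}\gets\polar\big(-\sum_jY_j^kQ_{[j,i]}\big)$, and $Y_j^{k+1}\gets Y_j^k$ for $j\ne i$.
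\EndFor
\end{algorithmic}
\end{algorithm}

We record the first $T$ iterations as an acyclic network. It has a \emph{source} $l\in[n]$ holding $Y_l=Y_l^0$ for each block, and an \emph{update node} for each iteration. Suppose that node $v$ updates block $i$. Its \emph{parents} are the nodes holding the current values of the neighbors of $i$. If the parent $u$ holds block $j$, put $a_{vu}=w_{ij}/D_i$ and $O_{uv}=O_{ji}$. Node $v$ holds $Y_v=\polar(B_v)$, where
\begin{equation}\label{eq:node}
B_v=\sum_ua_{vu}Y_uO_{uv}=Y_v\Lambda_v,\qquad 0\preceq\Lambda_v\preceq I .
\end{equation}
Let $\lambda_v=\tr(\Lambda_v)/d$. When $\lambda_v>0$, write $\Lambda_v=\lambda_v(I+b_v)$, so that $b_v$ is symmetric and traceless.

The \emph{backward walk} moves from $v$ to a parent $u$ with probability $a_{vu}$ and stops at a source. We also give this step the \emph{weight} $a_{vu}/\lambda_v\ge a_{vu}$. The weight of a path is the product of the weights of its steps. Let $W_{vu}$ be the total weight of the paths from $v$ to $u$, with $W_{vv}=1$. The \emph{gain} of $v$ is $\mu_v=\sum_{l\in[n]}W_{vl}$. Thus
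\begin{equation}\label{eq:mu}
\mu_l=1\ \text{ at sources},\qquad \mu_v=\lambda_v^{-1}\sum_ua_{vu}\mu_u\ge1 .
\end{equation}

\section{Global Convergence Analysis}
We choose constants $\rho,\eps$ (small) and $C_0,C_1$ (large), in this order, each depending on $d$ and on the earlier ones. Set
\begin{equation}\label{eq:par}
\begin{gathered}
J=\lceil C_0\ell\rceil,\qquad \tau=\lceil C_1n\ell/\gamma\rceil,\qquad T=(J^2+1)\tau,\\
H_0=\lceil8(\Delta+1)\tau/n\rceil,\quad H=(J^2+1)H_0,\quad \eta=\eps/H,\quad\theta=\eta/(100d).
\end{gathered}
\end{equation}
Then $T\le Cn\ell^3/\gamma$ and $c\kappa\le H\le C\kappa$, and the network has at most $Ce^{2\ell}$ nodes.

\emph{Window} $j$ consists of iterations $j\tau,\dots,(j+1)\tau-1$. \emph{Front} $j$ consists of the $n$ nodes that hold $Y^{j\tau}$. For $v$ in front $j+1$, let $P^j_{vu}$ be the probability that the backward walk from $v$ first meets front $j$ at $u$. The first lemma concerns only the sampled indices.

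\begin{lemma}\label{lem:sched}
With probability at least $1-\delta/4$, each of the first $J^2+1$ windows is \emph{good}, which means:
\begin{enumerate}
\item[(i)] any two rows of $P^j$ are within total variation distance $\eps$;
\item[(ii)] every block is updated;
\item[(iii)] the window has no subsequence of $H_0$ iterations in which consecutive blocks are equal or adjacent.
\end{enumerate}
In that case every path has at most $H$ nodes, and every block is held by at most $H$ nodes.
\end{lemma}

The second lemma describes the nearly synchronized region
\[
\mathcal B=\{Y:\ \norm{Y_i-Y_j}_F^2\le16\rho\ \text{ for all }i,j\}.
\]
It uses the standard dual certificate \cite{Boumal}. Eriksson et al.\ \cite{Eriksson} give a related exactness criterion in terms of the residuals at a critical point.

\begin{lemma}\label{lem:local}
Problem~\ref{prob:sdp} has a unique solution, and its rank is $d$. For every $r\ge d$ and $Y\in\St(d,r)^n$:
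\begin{enumerate}
\item[(a)] $F(Y)-F^\star\le4d\sum_iD_i$;
\item[(b)] if $F(Y)-F^\star\le\rho\gamma D_{\min}/4$, then $Y\in\mathcal B$;
\item[(c)] if $Y\in\mathcal B$, the next iterate $Y^+$ satisfies
\[
\E F(Y^+)-F^\star\le\Big(1-\frac{\gamma}{16n}\Big)\big(F(Y)-F^\star\big).
\]
\end{enumerate}
\end{lemma}

The main difficulty is to reach $\mathcal B$. Call the run \emph{tame} if, at each of the $T$ update nodes, $B_v$ has rank $d$ and
\begin{equation}\label{eq:tame}
\norm{b_v}_F\le\eta,\qquad\mu_v\le e^{18}\sqrt n .
\end{equation}
Disagreement among the parents of $v$ makes $\lambda_v<1$, which increases the gain. A bound on the gain therefore limits how long disagreement can last.

\begin{lemma}\label{lem:sync}
If all windows are good and the run is tame, then $Y^k\in\mathcal B$ for $T-\tau\le k\le T$.
\end{lemma}

Tameness is where the random start is used. Move all initial blocks in a common direction. The trace of the resulting Jacobian of $Y_v$ is of order $r\mu_v$, because the normalizations along a path remove few of the available directions. This trace is a divergence and $Y_v$ is bounded, so integration by parts, as in Stein's identity \cite{Stein}, shows that it cannot be large on average. The next two lemmas turn this observation into high-probability bounds.

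\begin{lemma}\label{lem:A}
Fix indices for which all windows are good. In Setting A, if $r\ge C\ell H^2$ and $\sigma\le c/(\sqrt\ell H^2)$, the run is tame with probability at least $1-\delta/4$.
\end{lemma}

\begin{lemma}\label{lem:B}
Fix indices for which all windows are good. In Setting B, if $r\ge C\ell\min\{\sqrt n,H\}$, the run is tame with probability at least $1-\delta/4$.
\end{lemma}

The main results follow. They refer to the original data $M_{ij}$, with $\ell$ and $\kappa$ as in \eqref{eq:ell}.

\begin{theorem}\label{thm:A}
For every $d$ there are $C,c>0$ with the following property. In Setting A, on any connected weighted graph, suppose that
\[
r\ge C\ell\kappa^2,\qquad \sigma\le c/(\sqrt\ell\,\kappa^2).
\]
Then there is $T\le Cn\ell^3/\gamma$ such that, with probability at least $1-\delta$, Problem~\ref{prob:sdp} has a unique solution, this solution has rank $d$, and Algorithm~\ref{alg} satisfies
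\begin{equation}\label{eq:main}
F(Y^k)-F^\star\le D_{\min}\exp\Big(-\frac{\gamma(k-T)}{16n}\Big)\qquad\text{for all }k\ge T .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:B}
In Setting B, on any connected weighted graph, the conclusion of Theorem~\ref{thm:A} holds if
\[
r\ge C\ell\min\{\sqrt n,\kappa\},\qquad \norm{M_{ij}-Z_i^\top Z_j}\le c/\kappa\ \text{ on every edge}.
\]
\end{theorem}

Up to logarithms, the iteration count is the standard one for randomized Gauss--Seidel on a linear system in $L$ \cite{LL}. Theorem~\ref{thm:B} covers every unweighted graph at rank $O(\sqrt n\log n)$, a logarithmic factor above the customary rank of order $\sqrt n$. On unweighted graphs of bounded degree it allows noise of order $\gamma/\log^3n$ per edge. The landscape theorem of \cite{MB}, which holds at the much smaller rank $d+3$, allows order $\gamma/\sqrt n$ on these graphs. Taking $\delta=1/n$ in the two theorems gives the following.

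\begin{corollary}
Fix $d$, and consider unweighted graphs with $\Delta/\gamma\le(\log n)^{O(1)}$. In either setting there are a rank $(\log n)^{O(1)}$ and a noise threshold $(\log n)^{-O(1)}$ below which the following holds with probability at least $1-1/n$. For every $\epsilon\in(0,1/2)$, Algorithm~\ref{alg} solves Problem~\ref{prob:sdp} to additive accuracy $\epsilon$ in $n(\log n)^{O(1)}\log(1/\epsilon)$ iterations, each of polylogarithmic cost.
\end{corollary}

\begin{remark}
These results do not reach constant rank. The rank in Theorem~\ref{thm:A} exceeds $dn$ when $\Delta/\gamma$ is of order $\sqrt n$ or more, so that theorem is mainly useful for sparse, well-connected graphs. The proofs need indices that are independent of $Y^0$, and so they do not cover the importance sampling rule of \cite{TKH}. Translation measurements are not treated.
\end{remark}

{\footnotesize
\begin{thebibliography}{99}
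\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{Boumal} N.~Boumal. A Riemannian low-rank method for optimization over semidefinite matrices with block-diagonal constraints. arXiv:1506.00575, 2015.
\bibitem{BM} S.~Burer and R.~D.~C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Math. Program.}, 95:329--357, 2003.
\bibitem{Du} S.~S. Du, C.~Jin, J.~D. Lee, M.~I. Jordan, B.~P\'oczos, and A.~Singh. Gradient descent can take exponential time to escape saddle points. In \emph{NeurIPS}, 2017.
\bibitem{Erdogdu} M.~A. Erdogdu, A.~Ozdaglar, P.~A. Parrilo, and N.~D. Vanli. Convergence rate of block-coordinate maximization Burer--Monteiro method for solving large SDPs. \emph{Math. Program.}, 195:243--281, 2022.
\bibitem{Eriksson} A.~Eriksson, C.~Olsson, F.~Kahl, and T.-J. Chin. Rotation averaging and strong duality. In \emph{CVPR}, 2018.
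\bibitem{GLPR} B.~Geshkovski, C.~Letrouit, Y.~Polyanskiy, and P.~Rigollet. A mathematical perspective on Transformers. arXiv:2312.10794, 2023.
\bibitem{GPM} Global convergence of the randomly initialized generalized power method for O(3) synchronization under GOE noise. arXiv:2612.42054.
\bibitem{LL} D.~Leventhal and A.~S. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. \emph{Math. Oper. Res.}, 35:641--654, 2010.
\bibitem{Ling20} S.~Ling. Improved performance guarantees for orthogonal group synchronization via generalized power method. arXiv:2012.00470, 2020.
\bibitem{Ling26} S.~Ling. Improved global landscape guarantees for low-rank factorization in synchronization. arXiv:2601.20292, 2026.
\bibitem{Markdahl} J.~Markdahl, J.~Thunberg, and J.~Gon\c{c}alves. High-dimensional Kuramoto models on Stiefel manifolds synchronize complex networks almost globally. \emph{Automatica}, 113, 2020.
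\bibitem{McRae} A.~D. McRae. Benign landscapes for synchronization on spheres via normalized Laplacian matrices. arXiv:2503.18801, 2025.
\bibitem{MB} A.~D. McRae and N.~Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. arXiv:2307.02941, 2023.
\bibitem{Meckes} E.~S. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{Stein} C.~M. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9:1135--1151, 1981.
\bibitem{TKH} Y.~Tian, K.~Khosoussi, and J.~P. How. Block-coordinate minimization for large SDPs with block-diagonal constraints. arXiv:1903.00597, 2019.
\bibitem{DC2} Y.~Tian, K.~Khosoussi, D.~M. Rosen, and J.~P. How. Distributed certifiably correct pose-graph optimization. arXiv:1911.03721, 2019.
\bibitem{Wang} P.-W. Wang, W.-C. Chang, and J.~Z. Kolter. The Mixing method: low-rank coordinate descent for semidefinite programming with diagonal constraints. arXiv:1706.00476, 2017.
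\bibitem{ZB} Y.~Zhong and N.~Boumal. Near-optimal bounds for phase synchronization. \emph{SIAM J. Optim.}, 28:989--1016, 2018.
\end{thebibliography}}

\appendix
\section{Proofs}
The auxiliary Lemmas~\ref{lem:step}--\ref{lem:ibp} are in Appendix~\ref{app:misc}. In the proofs of Lemmas~\ref{lem:local} and~\ref{lem:sync}, $C$ does not depend on $\rho,\eps,C_0,C_1$. In the later proofs it may.

\begin{proof}[Lemma~\ref{lem:sched}]
Index each front by $[n]$. Then $P^jf$ is the result of applying the linear updates $f_i\gets\sum_{i'}w_{ii'}f_{i'}/D_i$ to $f$, in the order sampled in window $j$. Updating $i$ lowers $\En(f)$ by $(Lf)_i^2/D_i$. The average of this over $i$ is at least $\gamma\En(f)/n$, as in \cite{LL}. Hence $\E\,\En(P^je_l)\le e^{-C_1\ell}D_l$ for each coordinate vector $e_l$. By \eqref{eq:osc} and Cauchy--Schwarz, the largest squared total variation distance between two rows has expectation at most
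\[
\frac n4\sum_l\frac{2e^{-C_1\ell}D_l}{\gamma D_{\min}}\le e^{(2-C_1)\ell}.
\]
So (i) fails with probability at most $\eps^{-2}e^{(2-C_1)\ell}$. Property (ii) fails with probability at most $ne^{-\tau/n}$, and (iii) with probability at most
\[
\binom{\tau}{H_0}\Big(\frac{\Delta+1}{n}\Big)^{H_0-1}\le n(e/8)^{H_0}\le ne^{-H_0}.
\]
For large $C_1$, a union bound over the windows completes the proof. \qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:local}]
\emph{Step 1: a nearly constant fixed point.}
Let $\mathcal K$ be the compact set of $g\in\mathrm O(d)^n$ with $\norm{g_i-g_j}_F^2\le\rho$ for all $i,j$. Fix one good window, which exists by Lemma~\ref{lem:sched}, and run it at rank $d$ from $g\in\mathcal K$. Apply Lemma~\ref{lem:step}(b) inductively with $U=g_1$. Since $2d\theta H\le\rho$, we get $s_v\le2\rho$ at every node, and every $B_v$ has full rank.

Summing the same inequality along the backward walk gives $d\,\E\sum(1-\lambda)\le2\rho$. By Lemma~\ref{lem:step}(a), each output block is within $3\rho$ of the average of the $g_u$ under its row of $P^j$. By (i), any two output blocks are within $6\rho+\eps\sqrt\rho\le\sqrt\rho$ of each other. So the window maps $\mathcal K$ into itself.

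Now let $g$ minimize $F$ on $\mathcal K$. No update in the window can lower $F$. Each block minimizer is unique, so no update moves $g$. By (ii), there are symmetric $\Lambda_i$ with
\begin{equation}\label{eq:fixed}
\sum_jw_{ij}g_jO_{ji}=D_ig_i\Lambda_i\qquad\text{for all }i .
\end{equation}

\emph{Step 2: the certificate.}
Put $K_{ij}=w_{ij}g_iO_{ij}g_j^\top$, and define $S$ by $(Sf)_i=\sum_jK_{ij}(f_i-f_j)$ for $f\in(\R^d)^n$. By \eqref{eq:fixed}, $\sum_jK_{ij}=D_ig_i\Lambda_ig_i^\top$. Thus $S$ is symmetric, and it annihilates constants. Direct expansion gives, at any rank,
\begin{equation}\label{eq:cert}
F(Y)-F(g)=\tr(SU^\top U),\qquad U_i=Y_ig_i^\top .
\end{equation}
We compare $S$ with $L\otimes I_d$. Let $s_i=\norm{g_i-g_1}_F^2$ and $\beta_i=\sum_jw_{ij}\norm{g_i-g_j}_F^2$. Equation \eqref{eq:fixed} and Lemma~\ref{lem:step}(b) give
\[
\beta_i\le2D_i\tr(I-\Lambda_i)+2d\theta D_i\le2\sum_jw_{ij}(s_j-s_i)+6d\theta D_i .
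\]
Take $h\in(\R^d)^n$ with $\sum_iD_ih_i=0$, and let $N=\sum_i\beta_i|h_i|^2$. Since $|s_i-s_j|\le2\sqrt\rho\,\norm{g_i-g_j}_F$ and $\theta\le\rho\gamma$,
\begin{align*}
N&\le2\sum_{i<j}w_{ij}(s_j-s_i)(|h_i|^2-|h_j|^2)+\frac{6d\theta}{\gamma}\En(h)\\
&\le C\sqrt{\rho N\En(h)}+C\rho\,\En(h).
\end{align*}
Hence $N\le C\rho\,\En(h)$. Also $\norm{K_{ij}-w_{ij}I}\le w_{ij}(\norm{g_i-g_j}_F+\theta)$. Cauchy--Schwarz now yields
\begin{equation}\label{eq:SL}
|\langle h,(S-L\otimes I_d)f\rangle|\le C\sqrt{\rho\,\En(h)\En(f)} .
\end{equation}
Adding a constant to $h$ changes neither side, so \eqref{eq:SL} holds for all $h,f$. For small $\rho$, \eqref{eq:cert} gives
\begin{equation}\label{eq:equiv}
\tfrac12\En(U)\le F(Y)-F(g)\le2\En(U).
\end{equation}
Every feasible $X$ factors as $Y^\top Y$. Therefore $g^\top g$ is the unique solution of Problem~\ref{prob:sdp}, and (a) holds. Under the hypothesis of (b), \eqref{eq:osc} and \eqref{eq:equiv} give $\norm{U_i-U_j}_F^2\le\rho$. Then $\norm{Y_i-Y_j}_F\le2\sqrt\rho$, which proves (b).

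\emph{Step 3: contraction.}
Let $Y\in\mathcal B$, so that $\norm{U_i-U_j}_F\le5\sqrt\rho$. Averaging over $o\in[n]$ with weights proportional to $D_o$ shows that some $o$ satisfies $\sum_iD_i\norm{U_i-U_o}_F^2\le2\En(U)/\gamma$. Put
\[
V_i=\Pi_{U_i}(U_i-U_o)=U_i-U_o-\tfrac12U_i(U_i-U_o)^\top(U_i-U_o).
\]
The last term is a $C\sqrt\rho$-Lipschitz function of $U_i$ on the ball of radius $5\sqrt\rho$ about $U_o$. So $\En(V-U)\le C\rho\,\En(U)$. By \eqref{eq:SL}, the derivative of \eqref{eq:cert} along $V$ is $2\langle US,V\rangle\ge\En(U)$. Since $\sum_iD_i\norm{V_i}_F^2\le2\En(U)/\gamma$, Cauchy--Schwarz gives
\[
\sum_i\frac{\norm{\rgrad_iF(Y)}_F^2}{D_i}\ge\frac\gamma2\En(U)\ge\frac\gamma4\big(F(Y)-F^\star\big).
\]
Lemma~\ref{lem:descent} now proves (c). \qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:sync}]
\emph{Step 1: a stretch with little disagreement on average.}
By \eqref{eq:mu} and Jensen's inequality,
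\[
\log\mu_v\ge\sum_ua_{vu}\log\mu_u+(1-\lambda_v).
\]
So along the backward walk from any node, $\E\sum(1-\lambda)\le\log(e^{18}\sqrt n)\le\eps J$.

Start the walk in front $J^2$, and divide the first $J^2$ windows into $J$ groups of $J$ consecutive windows. Some group contributes at most $\eps$ to the expected sum. Renumber the fronts of this group $0,\dots,J$. Then some node $v_*$ of front $J$ has the property that the walk from $v_*$ to front $0$ satisfies $\E\sum(1-\lambda)\le\eps$.

Put $U=Y_{v_*}$, and let $u$ be the node at which this walk first meets front $j<J$. Lemma~\ref{l:dummy}\nobreak\hspace{0pt}\ref{lem:step}(a) gives $\norm{U-\E Y_u}_F\le C\eps$. Hence
\[
\E\norm{Y_u-U}_F^2=2\langle U,U-\E Y_u\rangle\le C\eps .
\]
The law of $u$ is a mixture of rows of $P^j$. By (i), every $v$ in front $j+1$ therefore satisfies
\begin{equation}\label{eq:quiet}
\sum_uP^j_{vu}\norm{Y_u-U}_F^2\le C\eps+4d\eps\le\rho/2 .
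\end{equation}

\emph{Step 2: from the average to every block.}
Let $\rho_j=\rho+16d\eta H_0j\le2\rho$, and define on $\R^{r\times d}$
\[
f_j(X)=\frac{2d-\rho_j}{\sqrt d}\norm X_F-2\langle X,U\rangle .
\]
This function is convex, positively homogeneous and $4\sqrt d$-Lipschitz. On $\St(d,r)$ it equals $\norm{X-U}_F^2-\rho_j$.

By \eqref{eq:node}, $Y_v=\sum_u(a_{vu}/\lambda_v)Y_uO_{uv}(I+b_v)^{-1}$. Unroll this identity through window $j$. A block $Y_v$ of front $j+1$ becomes a sum over the paths from $v$, stopped on first meeting front $j$. A path ending at $u$ contributes its weight times $Y_uR$, where
\[
\norm{R-I}\le(1+3\eta)^{H_0}-1\le4\eta H_0 .
\]
The choice of $\rho_j$ ensures that $f_{j+1}(Y_uR)\le f_j(Y_u)$.

Let $W^j_{vu}$ be the total weight of the stopped paths from $v$ to $u$. Then $W^j_{vu}\ge P^j_{vu}$ and $\sum_uW^j_{vu}\mu_u=\mu_v$. Let $q_j$ be the maximum of $f_j(Y_u)_+/\mu_u$ over front $j$. By sublinearity and \eqref{eq:quiet},
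\[
f_{j+1}(Y_v)\le\sum_uP^j_{vu}f_j(Y_u)+\sum_u(W^j_{vu}-P^j_{vu})f_j(Y_u)\le-\frac\rho2+q_j\mu_v .
\]
Since $f_{j+1}(Y_v)\le4d$, this gives $q_{j+1}\le q_j/(1+\rho/(8d))$. Also $q_0\le4d$. For large $C_0$, every $v$ in front $J$ thus has
\[
f_J(Y_v)\le4de^{18}\sqrt n\,\big(1+\rho/(8d)\big)^{-J}\le\rho,
\]
and so $\norm{Y_v-U}_F^2\le3\rho$. By Lemma~\ref{lem:step}(b), all later nodes satisfy $\norm{Y_v-U}_F^2\le3\rho+2d\theta H\le4\rho$. The chosen group ends no later than iteration $T-\tau$, which proves the lemma. \qed
\end{proof}

The next two proofs use a deformation of the network. Choose one parent $u(v)$ for each update node. For $t\in[0,1]$, replace $a_{vu}$ by
\begin{equation}\label{eq:deform}
(1-t)\mathbf 1_{\{u=u(v)\}}+ta_{vu}.
\end{equation}
The original network is $t=1$. We keep the same notation for the deformed network. The estimates below use only the two bounds by $H$ in Lemma~\ref{lem:sched}, so they hold uniformly in $t$. Dots denote directional derivatives in the initial point and the data. For Lipschitz functions these are understood almost everywhere.

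\begin{proof}[Lemma~\ref{lem:A}]
We may assume $\sigma>0$. Write $W_v=(W_{vl})_{l\in[n]}$, so that $\mu_v\le\sqrt n|W_v|$. If all $B_v$ have full rank, set
\[
\Phi=\min\Big\{1,\ \max_v\max\Big(\frac{\norm{b_v}_F}{\eta},\frac{\big|\log|W_v|\big|}{18}\Big)\Big\},
\]
where $v$ ranges over the update nodes. Otherwise set $\Phi=1$. The run is tame if $\Phi<1$.

On $\{\Phi<1\}$ we have $\lambda_v\ge1/\mu_v$, so all $\Lambda_v$ are uniformly positive definite. The closure of this set thus lies in the open set where all $B_v$ have full rank. It follows that $\Phi$ is continuous in $(t,Y^0,O)$.

\emph{Step 1: sensitivity.}
Work on $\{\Phi<1\}$. Vary $Y^0$ on its manifold and $O=(O_{ij})_{i<j}$ in the convex set \eqref{eq:N}, and put $z=\norm{\dot Y^0}_F+H\norm{\dot O}_F$. Differentiating \eqref{eq:node} gives $\dot B_v=\dot Y_v\Lambda_v+Y_v\dot\Lambda_v$. Projecting onto the tangent space gives
\[
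\Pi_{Y_v}(\dot B_v)=\lambda_v\big(\dot Y_v+\Pi_{Y_v}(\dot Y_vb_v)\big).
\]
Hence there is a linear map $\mathcal T_v$ on $\R^{r\times d}$ with
\begin{equation}\label{eq:T}
\dot Y_v=\lambda_v^{-1}\mathcal T_v(\dot B_v),\qquad\norm{\mathcal T_v-\Pi_{Y_v}}\le2\eta .
\end{equation}
Let $\zeta_v=\norm{\dot B_v}_F/\lambda_v$. Then $\norm{\dot Y_v}_F\le(1+2\eta)\zeta_v$ and $\norm{\dot b_v}_F+|\dot\lambda_v|/\lambda_v\le C\zeta_v$. For a node $u$ holding block $i$, let $o_u=\max_j\norm{\dot O_{ij}}_F$. Unrolling the inequality $\zeta_v\le\sum_u(a_{vu}/\lambda_v)(\norm{\dot Y_u}_F+o_u)$ yields
\begin{equation}\label{eq:sens}
\max\{\zeta_v,\norm{\dot Y_v}_F\}\le2\sum_{l\in[n]}W_{vl}\norm{\dot Y_l}_F+2\sum_uW_{vu}o_u .
\end{equation}

Each block is held by at most $H$ nodes, so $\sum_uo_u^2\le2H\norm{\dot O}_F^2$. The product $W_{vu}W_{ul}$ is the weight of the paths from $v$ to $l$ through $u$. It is at most $W_{vl}$, and its sum over $u$ is at most $HW_{vl}$. Since $e^{-18}\le|W_u|\le e^{18}$ at all nodes,
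\[
\sum_uW_{vu}^2\le C\sum_{u,l}(W_{vu}W_{ul})^2\le CH|W_v|^2\le CH .
\]
Thus \eqref{eq:sens} gives $\zeta_v\le Cz$. Differentiating the weight of each path, we conclude that
\begin{equation}\label{eq:lip}
\norm{\dot b_v}_F\le Cz,\qquad|\dot W_{vl}|\le CHz\,W_{vl},\qquad|\dot\Phi|\le CHz .
\end{equation}
By continuity, the Lipschitz bound on $\Phi$ holds globally.

Let $\chi$ be the continuous piecewise linear function of $\Phi$ that equals $1$ for $\Phi\le1/2$, equals $0$ for $\Phi\ge3/4$, and is affine in between. Products with $\chi$ are extended by zero. Consider the functions $\Phi$, $\chi|W_v|$, and the entries of $\chi b_v/\eta$. There are at most $Ce^{2\ell}$ of them, and by \eqref{eq:lip} each has derivative at most $CHz$. Lemma~\ref{lem:conc}(b) applies to each with
\[
K=CH(r^{-1/2}+\sigma H).
\]
The hypotheses make $K\sqrt\ell$ as small as we wish. So each function has variance at most $10^{-4}$. Moreover, on an event $\mathcal G$ of probability at least $1-\delta/4$, all of them are within $1/(100d)$ of their means.

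\emph{Step 2: the mean of $b_v$.}
For $U\in\mathrm O(d)$, the map $(Y_l,O_{ij})\mapsto(Y_lU,U^\top O_{ij}U)$ preserves the probability law and $\Phi$. It sends $b_v$ to $U^\top b_vU$. So $\E[\chi b_v]$ is a multiple of $I$. It is also traceless, and hence
\begin{equation}\label{eq:meanb}
\E[\chi b_v]=0 .
\end{equation}

\emph{Step 3: an upper bound on $W_v$.}
Write $\E_0$ and $\Var_0$ for integration over $Y^0$ with $O$ fixed. Let $\alpha\in\R^n$ be a nonnegative unit vector, and let $\mathcal J_v$ be the Jacobian of Lemma~\ref{lem:ibp}.

By \eqref{eq:T}, $\mathcal J_v$ is a sum over the paths from $v$ to the sources. A path ending at $l$ contributes its weight, times $\alpha_l$, times a linear map. This map is within $(1+3\eta)^H-1\le1/4$, in operator norm, of a product $\mathcal P$ of at most $H$ tangent projections. Each projection has corank at most $d^2$, so $\mathrm{Id}-\mathcal P$ has rank at most $d^2H$ and norm at most $2$. The trace of the map is therefore at least $3rd/4-2d^2H\ge rd/2$. Consequently,
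\[
\tr\mathcal J_v\ge\tfrac12rd\,\langle\alpha,W_v\rangle .
\]
Apply Lemma~\ref{lem:ibp} with $\omega=\chi$. Since $\E_0\norm{\sum_l\alpha_lY_l}_F^2=d$, we obtain
\[
\tfrac12rd\,\E_0[\chi\langle\alpha,W_v\rangle]\le rd+CH .
\]
As $W_v\ge0$, this implies $|\E_0[\chi W_v]|\le3$. By \eqref{eq:lip} and Lemma~\ref{lem:conc}(a), $\sum_l\Var_0(\chi W_{vl})\le CH^2/r\le1$. Therefore
\begin{equation}\label{eq:upper}
\E[\chi|W_v|]\le4 .
\end{equation}

\emph{Step 4: a lower bound on $W_v$.}
The symmetry $Y^0\mapsto-Y^0$ gives $\E_0[\chi Y_v]=0$. By \eqref{eq:sens}, the derivative of $Y_v$ with respect to $Y_l$ has operator norm at most $2W_{vl}$. Its squared Hilbert--Schmidt norm is thus at most $4rdW_{vl}^2$. Apply Lemma~\ref{lem:conc}(a) to the entries of $\chi Y_v$, sum, and average over $O$. This gives
\begin{equation}\label{eq:lower}
\E\chi^2\le64\,\E[\chi^2|W_v|^2]+CH^2/r\le64\,\E[\chi^2|W_v|^2]+1/4 .
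\end{equation}

\emph{Step 5: continuity.}
Suppose that $\E\Phi=1/4$ for some $t$. On $\mathcal G$ we then have $0.24\le\Phi\le0.26$ and $\chi=1$. Hence $\E\chi^2\ge3/4$, and \eqref{eq:lower} gives $\E[\chi^2|W_v|^2]\ge1/128$. With the variance bound and \eqref{eq:upper}, this gives $0.08\le\E[\chi|W_v|]\le4$. Using also \eqref{eq:meanb}, we find that on $\mathcal G$,
\[
1/20\le|W_v|\le5,\qquad\norm{b_v}_F\le\eta/100\qquad\text{for all }v .
\]
So $\Phi\le1/6$ on $\mathcal G$, a contradiction.

At $t=0$ each node has a single parent, and the eigenvalues of $\Lambda_v$ lie in $[1-\theta,1]$. Then $\norm{b_v}_F\le\eta/50$ and $1\le|W_v|\le2$, so $\Phi\le1/6$. Since $\E\Phi$ is continuous in $t$, it is less than $1/4$ at $t=1$. There $\Phi<1$ on $\mathcal G$. \qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:B}]
Identify $Y\in\mathbb F^{r/d}$ with its first column $y\in\R^r$, so that $Y^\top Y=|y|^2I$. Right multiplication by $O_{uv}$ becomes a linear map $R_{vu}$ with $\norm{R_{vu}}\le1$ and $\norm{R_{vu}-I}\le\theta$. This map is a scalar multiple of an isometry. The recursion reads
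\[
\lambda_vy_v=\sum_ua_{vu}R_{vu}y_u,\qquad|y_v|=1,
\]
and $b_v=0$. Let $m=\max_v\mu_v$, with $m=\infty$ if some $\lambda_v$ vanishes. Since $\lambda_v\ge1/\mu_v$, the function $m$ is continuous in $(t,Y^0)$ with values in $[1,\infty]$. Put $m_0=32\sqrt n$. It suffices to show that $m<2m_0$ with probability at least $1-\delta/4$. In Steps 1--3 we assume $m<\infty$ and write $K=\min\{m,H\}$.

\emph{Step 1: the reweighted walk.}
Let $p_{vu}=a_{vu}\mu_u/(\lambda_v\mu_v)$. These are the transition probabilities of a walk (a Doob transform) under which each path from $v$ to a source has probability equal to its weight divided by $\mu_v$. Write $\mathbf E_v$ for the average over one step from $v$, and $\mathbf E$ for the average over the whole walk. Put $\hat y_u=R_{vu}y_u$ and
\[
e_v=\mathbf E_v|\hat y_u-y_v|^2+|\mathbf E_v\hat y_u-y_v| .
\]
We claim that, from any starting node, the sum over the update nodes visited satisfies
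\begin{equation}\label{eq:sum}
\mathbf E\sum e\le CK .
\end{equation}
The bound by $CH$ follows from $e_v\le6$. For the bound by $Cm$, let
\[
\mathrm{KL}_v=\sum_up_{vu}\log\frac{p_{vu}}{a_{vu}}\ge\sum_u(\sqrt{p_{vu}}-\sqrt{a_{vu}})^2 .
\]
The recursion gives $\sum_ua_{vu}|\hat y_u-y_v|^2\le2(1-\lambda_v)$ and $|\sum_ua_{vu}\hat y_u-y_v|=1-\lambda_v$. For the first term of $e_v$, use $p\le2a+2(\sqrt p-\sqrt a)^2$. For the second, use $|p-a|=|\sqrt p-\sqrt a|(\sqrt p+\sqrt a)$ and Cauchy--Schwarz. The result is
\[
e_v\le C(1-\lambda_v+\mathrm{KL}_v).
\]
Now let $\psi_v=2m/\mu_v+\log\mu_v$. Then
\[
\mathbf E_v\psi_u-\psi_v=\frac{2m}{\mu_v}\Big(\frac1{\lambda_v}-1\Big)+\log\lambda_v+\mathrm{KL}_v\ge1-\lambda_v+\mathrm{KL}_v .
\]
The function $\psi$ is nonnegative and equals $2m$ at the sources. Summing along the walk proves \eqref{eq:sum}.

\emph{Step 2: the trace.}
Use Lemma~\ref{lem:ibp} on the sphere $\St(1,r)$, with all $\alpha_l=1$. For a path $v=v_0,\dots,v_N$, let
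\[
A_s=(I-y_{v_0}y_{v_0}^\top)\cdots(I-y_{v_s}y_{v_s}^\top).
\]
The matrix $\mathcal J_v/\mu_v$ is the $\mathbf E$-average of $A_N$ with the maps $R$ inserted between the projections. Removing these maps changes the trace by at most $r\theta H$.

We have $\tr A_{s+1}=\tr A_s-y_{v_{s+1}}^\top A_sy_{v_{s+1}}$. Condition on the path up to $w=v_s$. Since $A_sy_w=0$ and $\norm{A_s}\le1$,
\begin{align*}
\mathbf E_w[y_u^\top A_sy_u]&\le\mathbf E_w\big[(\hat y_u-y_w)^\top A_s(\hat y_u-y_w)\big]+y_w^\top A_s(\mathbf E_w\hat y_u-y_w)+2\theta\\
&\le e_w+2\theta .
\end{align*}
Together with $\tr A_0=r-1$ and \eqref{eq:sum}, this gives
\begin{equation}\label{eq:trB}
\tr\mathcal J_v\ge\mu_v(3r/4-CK).
\end{equation}

\emph{Step 3: the derivative of the gain.}
Take a tangent direction with $\max_l|\dot y_l|\le1$. Put $x_u=\dot y_u/\mu_u$ and, at a node $w$, $\hat x_u=R_{wu}x_u$. Then $x_w=(I-y_wy_w^\top)\mathbf E_w\hat x_u$, so
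\[
|x_w|^2\le\mathbf E_w|x_u|^2-\varsigma_w,\qquad\varsigma_w=\mathbf E_w|\hat x_u-\mathbf E_w\hat x_u|^2 .
\]
Hence $|x_w|\le1$ everywhere and $\mathbf E\sum\varsigma\le1$. Because $R_{wu}$ is a multiple of an isometry, $\langle\hat y_u,\hat x_u\rangle=0$. Therefore
\[
\frac{|\dot\lambda_w|}{\lambda_w}=\mu_w\big|\mathbf E_w\langle y_w-\hat y_u,\hat x_u\rangle\big|\le m\big(e_w+\sqrt{e_w\varsigma_w}\big).
\]
Differentiating the path weights gives $\dot\mu_v/\mu_v=-\mathbf E\sum\dot\lambda/\lambda$. By \eqref{eq:sum},
\begin{equation}\label{eq:dmu}
|\dot\mu_v|/\mu_v\le CKm,\qquad|\dot m|/m\le CKm .
\end{equation}

\emph{Step 4: intermediate gains are rare.}
Let $q=C_2\ell$, where $C_2$ is a large constant chosen before the constant in the rank hypothesis. Define
\[
\omega_v=\Big(\min\big\{1,(\mu_v/m_0)^q,(2m_0/m)^q\big\}-2^{-q}\Big)_+ ,
\]
with $\omega_v=0$ if $m=\infty$. Where $\omega_v>0$ we have $\mu_v>m_0/2$ and $m<4m_0$. The rank hypothesis makes $qK/r$ as small as we wish on this set. There, \eqref{eq:trB} and \eqref{eq:dmu} give
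\[
\tr\mathcal J_v\ge\frac{rm_0}4,\qquad|\dot\omega_v|\le\frac{rm_0}{16}(\omega_v+2^{-q}).
\]
By Lemma~\ref{lem:conc}(b), $|\sum_ly_l|\le2\sqrt n=m_0/16$ except with probability $2e^{-r/16}\le2^{-q}$. Lemma~\ref{lem:ibp} now gives
\[
\frac{rm_0}4\E\omega_v\le\frac{rm_0}{16}\E\omega_v+rn2^{-q}+\frac{rm_0}{16}(\E\omega_v+2^{-q}).
\]
So $\E\omega_v\le Cn2^{-q}$. If $m_0\le m\le2m_0$, a node attaining the maximum has $\omega_v\ge1/2$. Summing over the nodes,
\begin{equation}\label{eq:band}
\Pr(m_0\le m\le2m_0)\le Ce^{3\ell}2^{-q}.
\end{equation}

\emph{Step 5: continuity.}
Let $\chi$ equal $1$ for $m\le m_0$, equal $0$ for $m\ge2m_0$, and be affine in $m$ in between. By \eqref{eq:dmu}, its gradient has norm at most $Cn$, and the gradient vanishes outside the event in \eqref{eq:band}. For large $C_2$, Lemma~\ref{lem:conc}(a) gives
\[
\E\chi\,(1-\E\chi)=\Var\chi+\E[\chi(1-\chi)]\le Ce^{5\ell}2^{-q}\le\delta/8 .
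\]
Thus $\E\chi\ne1/2$ for every $t$. At $t=0$ we have $m\le(1-\theta)^{-H}\le2$, so $\E\chi=1$. By continuity, $\E\chi>1/2$ at $t=1$. Hence $\Pr(m\ge2m_0)\le1-\E\chi\le\delta/4$. \qed
\end{proof}

\begin{proof}[Theorems~\ref{thm:A} and~\ref{thm:B}]
In Setting B, the noise hypothesis permits the normalization of Remark~\ref{rem:norm}. In Setting A, $\norm{\nu_{ij}(\xi_{ij})}_F\le\sigma\norm{\xi_{ij}}_F$, and $\theta/(\sigma\sqrt\ell)$ is as large as we wish. Gaussian tails and a union bound show that the projection in Remark~\ref{rem:norm} changes the data with probability at most $\delta/4$. We work with the normalized data from now on. Uniqueness and the rank of the solution follow from Lemma~\ref{lem:local}.

Let $T_0=T-\tau$. The indices are independent of $Y^0$ and of the data. So Lemmas~\ref{lem:sched} and~\ref{lem:sync}, with Lemma~\ref{lem:A} or~\ref{lem:B}, show that $Y^{T_0},\dots,Y^T\in\mathcal B$ except with probability $\delta/2$. By Lemma~\ref{lem:local}(c),
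\[
\Psi_k=\Big(1-\frac\gamma{16n}\Big)^{-(k-T_0)}\big(F(Y^k)-F^\star\big)\mathbf 1_{\{Y^{T_0},\dots,Y^k\in\mathcal B\}},\qquad k\ge T_0,
\]
is a nonnegative supermartingale. By Lemma~\ref{lem:local}(a) and the maximal inequality, $\sup_k\Psi_k\le16d\delta^{-1}\sum_iD_i$ except with probability $\delta/4$.

Outside these exceptional events, for large $C_1$,
\[
F(Y^T)-F^\star\le16d\delta^{-1}e^{-C_1\ell/16}\sum_iD_i\le\rho\gamma D_{\min}/4 .
\]
The cost never increases, so Lemma~\ref{lem:local}(b) keeps all later iterates in $\mathcal B$. The bound on $\Psi_k$ then gives
\[
F(Y^k)-F^\star\le\tfrac14\rho\gamma D_{\min}\,e^{-\gamma(k-T)/(16n)}\qquad\text{for all }k\ge T .
\]
Undoing the scaling by $1+\theta/2$ yields \eqref{eq:main}. The failure probabilities sum to at most $\delta$. \qed
\end{proof}

\section{Miscellaneous Lemmas}\label{app:misc}

\begin{lemma}\label{lem:step}
Let $v$ be an update node.
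\begin{enumerate}
\item[(a)] $\norm{Y_v-\sum_ua_{vu}Y_u}_F\le d(1-\lambda_v)+d\theta$.
\item[(b)] Let $U\in\St(d,r)$ and $s_u=\norm{Y_u-U}_F^2$. If $s_u\le4\rho$ for every parent of $v$, then $B_v$ has full rank and
\[
s_v+d(1-\lambda_v)\le\sum_ua_{vu}s_u+2d\theta .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We have $Y_v-B_v=Y_v(I-\Lambda_v)$ with $I-\Lambda_v\succeq0$, and $\norm{B_v-\sum_ua_{vu}Y_u}_F\le\sqrt d\,\theta$. This gives (a). In (b), $\norm{B_v-U}_F\le1/4$, so $B_v$ has full rank and $\norm{Y_v-U}_F\le1/2$. Thus $\sym(U^\top Y_v)\succeq I/2$, and $2\langle Y_v-B_v,U\rangle\ge\tr(I-\Lambda_v)$. Substitute this into $s_v=2d-2\langle Y_v,U\rangle$. \qed
\end{proof}

The next lemma is a variant of the descent estimate in \cite{TKH}. Here $\rgrad_iF$ is the $i$th block of the Riemannian gradient.

\begin{lemma}\label{lem:descent}
Updating block $i$ lowers $F$ by at least $\norm{\rgrad_iF(Y)}_F^2/(4D_i)$.
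\end{lemma}
\begin{proof}
Write $-\sum_jY_jQ_{[j,i]}=D_iY_i^+\Lambda$ with $0\preceq\Lambda\preceq I$, and let $V=Y_i^+-Y_i$. The decrease is $2D_i\langle Y_i^+\Lambda,V\rangle=D_i\tr(V\Lambda V^\top)$. Since $\Pi_{Y_i}(Y_i\Lambda)=0$, we have $\rgrad_iF=-2D_i\Pi_{Y_i}(V\Lambda)$. Its squared norm is at most $4D_i^2\tr(V\Lambda V^\top)$. \qed
\end{proof}

\begin{lemma}\label{lem:conc}
Let $r\ge\max\{4,d+1\}$, let $Y^0$ be uniform on $\St(d,r)^n$, and let $f$ be Lipschitz.
\begin{enumerate}
\item[(a)] $\Var f(Y^0)\le(8/r)\,\E\norm{\rgrad f(Y^0)}_F^2$.
\item[(b)] Let $O$ be a $\sigma$-Lipschitz image of an independent standard Gaussian vector, with values in a convex set. Suppose that $f(Y^0,O)$ satisfies $|\dot f|^2\le K^2(r\norm{\dot Y^0}_F^2+\sigma^{-2}\norm{\dot O}_F^2)$. Then
\[
\Var f\le8K^2,\qquad\Pr(|f-\E f|\ge x)\le2e^{-x^2/(16K^2)}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Lift $f$ to $\mathrm{SO}(r)^n$ through the $1$-Lipschitz map that keeps the first $d$ columns of each factor. In the Frobenius metric, $\mathrm{SO}(r)$ has Ricci curvature $(r-2)/4\ge r/8$ \cite{Meckes}. By the Bakry--\'Emery criterion \cite{BGL}, a curvature lower bound $k>0$ implies the Poincar\'e inequality with constant $1/k$, and the tail bound $2e^{-kx^2/2}$ for $1$-Lipschitz functions. This gives (a). For (b), multiply the metric by $r$ and take the product with the Gaussian space. The product satisfies the criterion with $k=1/8$. \qed
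\end{proof}

\begin{lemma}\label{lem:ibp}
Let $Y^0$ be uniform on $\St(d,r)^n$, and fix $\alpha\in\R^n$ and the data. For $\Xi\in\R^{r\times d}$, let $\partial_\Xi$ be the derivative along the tangent vector $(\alpha_l\Pi_{Y_l}(\Xi))_{l\in[n]}$. Let $\mathcal J_v$ be the linear map $\Xi\mapsto\partial_\Xi Y_v$. If $\omega$ is a Lipschitz function of $Y^0$, compactly supported in the set where all $B_u$ have full rank, then
\[
\E[\omega\tr\mathcal J_v]+\E\big[\partial_\Xi\omega\,|_{\Xi=Y_v}\big]=\Big(r-\frac{d+1}2\Big)\E\Big[\omega\Big\langle Y_v,\sum_l\alpha_lY_l\Big\rangle\Big].
\]
\end{lemma}
\begin{proof}
On $\St(d,r)$, the function $\langle\Xi,Y\rangle$ has gradient $\Pi_Y(\Xi)$ and Hessian form $V\mapsto-\langle V^\top V,\sym(Y^\top\Xi)\rangle$. The sum of $V^\top V$ over an orthonormal tangent basis is $r'I$, where $r'=r-(d+1)/2$. So the vector field $\partial_\Xi$ has divergence $-r'\langle\Xi,\sum_l\alpha_lY_l\rangle$. Integration by parts gives
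\[
\E[\partial_\Xi f]=r'\,\E\Big[f\Big\langle\Xi,\sum_l\alpha_lY_l\Big\rangle\Big]
\]
for every Lipschitz $f$. Take $f=\omega\langle Y_v,\Xi\rangle$ and sum over an orthonormal basis of matrices $\Xi$. \qed
\end{proof}

\end{document}
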